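# A Phase Transition in the Price of Transient Behavior for Multi-Agent Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the optimal Bayesian regret of multi-agent coverage control on a grid when losses during travel are counted. A team of $N$ agents starts evenly spread over a grid $V$ of side $n$, at a density below a constant. It must cover an unknown stationary Gaussian reward map whose correlations decay with exponent $\beta$. The optimal regret over $T$ steps is
$$\widetilde\Theta\Big(\min\Big\{NT,\ |V|+N\min\{n,T^{2/(2+\beta)}\}^{1-\beta/2}\Big\}\Big).$$
For $\beta\ge2$, which includes squared-exponential and Matérn kernels in the plane, learning and travel together cost essentially one sweep of the grid. For $\beta<2$, travel dominates: on a large grid the regret per agent is $T^{(2-\beta)/(2+\beta)}$, even if the map is known in advance. The optimal rate is attained by an algorithm that repeatedly doubles the distance over which agents cooperate.

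**Keywords:** Multi-agent coverage control, Gaussian processes, Bayesian regret, optimal matching

## 1 Introduction

Multi-agent coverage control (MAC) asks a team of mobile sensors to cover as much reward as possible. The classical theory takes the reward map as given (Cortés et al., 2004). An unknown map is usually modeled as a Gaussian process (GP), and the team is judged by its regret (Wei et al., 2021; Prajapat et al., 2022). A physical team also loses reward while moving between sensing locations. Zhang, Ma and Li (2024) included this transient behavior in the regret. For $N$ agents with bounded footprints on a graph with vertex set $V$ and diameter $D$, their algorithm MAC-DT has regret $\widetilde O(\sqrt{\gamma|V|T}+ND|V|)$, where $\gamma$ is an information gain.

This bound suggests that learning costs $\sqrt T$ and that travel is of lower order. However, its travel term exceeds the trivial bound $NT$ until $T$ reaches $D|V|$, and no lower bound accompanies it. It leaves open how much travel really costs a team.

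**Our contribution:** We answer this question for grids with stationary priors, with matching upper and lower bounds against the exact global optimum. There is a phase transition at correlation decay exponent $\beta=2$. At a fixed density of agents on a large $d$-dimensional grid, the optimal regret *per agent* is as follows.

| Kernel | Travel counted | Instantaneous moves |
|---|---|---|
| Squared-exponential or Matérn, $d\ge2$ | $\widetilde\Theta(1)$ | $\widetilde\Theta(1)$ |
| Squared-exponential or Matérn, $d=1$ | $\widetilde\Theta(T^{1/3})$ | $\widetilde\Theta(1)$ |
| Power-law decay, $\beta<\min\{d,2\}$ | $\widetilde\Theta(T^{(2-\beta)/(2+\beta)})$ | $\widetilde\Theta(1)$ |

All polynomial growth in $T$ therefore comes from travel. In the plane every exponent in $(0,1)$ occurs, so travel can cost much more than $\sqrt T$.

The mechanism is a random imbalance between regions. The optimal number of agents in a cube of side $\ell$ fluctuates by a fraction $\ell^{-\beta/2}$. Correcting this costs $\ell^{1-\beta/2}$ per agent, while tolerating it costs $\ell^{-\beta}$ per agent per step. The two costs agree at $\ell=T^{2/(2+\beta)}$. Our algorithm, multi-agent coverage control with spatial doubling (MAC-SD), removes the imbalance one scale at a time. At each scale it learns just enough to proceed to the next.

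**Other related works** Paschalidis et al. (2024) obtain an additive $\widetilde O(ND|V|)$ travel term for multi-agent graph bandits. Chen and Al Kontar (2024) study movement costs in Bayesian optimization. Guidone et al. (2025) and Wei et al. (2026) treat decentralized and multitask GP coverage with a locational cost.

Without travel, polylogarithmic Bayesian regret goes back to Lai (1987); see also Atsidakou et al. (2023). We use their idea of integrating over the random gap.

The critical exponent two comes from optimal matching (Ajtai et al., 1984), which has been extended to dependent point processes (Lachièze-Rey and Yogeshwaran, 2024; Huesmann and Leblé, 2024). Kanoria (2021) matches points online through a dyadic hierarchy like ours. In those problems the points to be matched are observed. Here the destinations solve a combinatorial problem with unknown, correlated rewards, and the team must decide which moves are worth making.

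## 2 Problem Setup and Preliminaries

### 2.1 Multi-agent Coverage Control

We use the model of Zhang, Ma and Li (2024) on the grid $V=\{1,\dots,n\}^d$. In each step an agent stays or moves to an adjacent vertex. Fix $S\subset\mathbb Z^d$ with $0\in S$ and $|S|=K$. An agent at $x$ covers its *footprint* $s(x)=(x+S)\cap V$. In each step it selects one $v\in s(x)$ and observes the reward $w_v$ plus independent $\mathcal N(0,\sigma^2)$ noise.

For a multiset $X$ of positions, let $s(X)$ be the union of their footprints and let $f(X)=\sum_{v\in s(X)}w_v$. If $X_t$ is the configuration at time $t$, the regret is
$$R(\mathtt{Alg},T)=\mathbb E\sum_{t=1}^T\big(f^\star-f(X_t)\big),\qquad f^\star=\max_{|X|=N}f(X).$$
The expectation includes the prior on $w$.

Let $b\le n$ be powers of two. For each power of two $\ell\in[b,n]$, partition $V$ into *dyadic cubes* of side $\ell$. Those of side $b$ are *cells*. The initial configuration $X_1$ is fixed and has one agent in each cell. Thus $N=\rho|V|$ with $\rho=b^{-d}$. For a cube $B$, put $N_B=\rho|B|$. Distances are in the sup norm $|\cdot|$.

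### 2.2 Gaussian Processes

Write $L=\log(nT)$.

**Assumption 1.** The map $w$ is a stationary Gaussian field on $\mathbb Z^d$ with known mean $m\in[0,L^2]$ and known kernel
$$\kappa(x)=\int e^{-\|x\|_2^2/\lambda^2}\,\pi(d\lambda),$$
where $\pi$ is a nonzero finite measure on $(0,\infty)$. Either $\kappa(x)\asymp|x|^{-\beta}$ at infinity for some $\beta\in(0,d)$, or $\kappa(x)=O(|x|^{-d})$, in which case we set $\beta=d$.

This covers all squared-exponential, Matérn and rational quadratic kernels. Rewards may be negative. The choice $m=L^2$ makes them positive throughout $V$ with overwhelming probability.

Constants $c,C>0$ depend on $d,S,\kappa,\sigma$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors $CL^C$. **For $d=1$ only, these hidden factors may also depend on $b$.** We assume $b\ge b_0$ for a large constant $b_0$.

An event is *typical* if it fails with probability $O((nT)^{-A})$ for every $A$. Our failure bounds are uniform, so polynomially many typical events can be intersected. All quantities we integrate have polynomially bounded second moments, so failures contribute negligibly to expectations.

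### 2.3 Prices and Clusters

Let $Y_x=\sum_{v\in x+S}w_v$, with variance $\tau^2$, and let $Y_x^+=\sum_{v\in x+S}\max\{w_v,0\}$. Charge a *price* $p=Km+z\tau$ per agent, with $z$ large, and define the *profit*
$$g(X)=f(X)-p|X|.$$
Let $X^p$ maximize profit over multisets in $V$ of any size, with ties broken lexicographically. The *loss* of $X$ is $\mathcal L(X)=g(X^p)-g(X)$.

Call $x$ a *candidate* if $Y_x^+>p-2$, and *high* if $Y_x^+\ge p-1/z$. Join two positions if their distance is at most $r_0=\max\{1,\operatorname{diam}S\}$. The connected components of the candidates are *clusters*.

Deleting an agent at $x$ raises profit by at least $p-Y_x^+$, and deleting a duplicate raises it by $p$. Hence $X^p$ is a set of high points. Different clusters cover disjoint sets, so $X^p$ maximizes profit separately in each cluster. Let $X^\infty$ be the corresponding cluster-by-cluster maximizer on $\mathbb Z^d$, with footprints $x+S$.

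**Lemma 1.** *There is a price for which all clusters are almost surely finite and $\mathbb P(x\in X^\infty)=\rho$. It satisfies $c\rho\le\bar\Phi(z)\le C\rho$, where $\bar\Phi$ is the standard Gaussian tail.*

We fix this price, which depends only on the prior and on $b$. Note that $z^2\asymp\log(1/\rho)$. Define
$$M_v=\Big|\max_{X:\,v\in s(X)}g(X)-\max_{X:\,v\notin s(X)}g(X)\Big|,\qquad \delta(\ell)=\ell^{-\beta/2}+\frac b\ell .$$

**Lemma 2.** *There is an integer $\Lambda=\widetilde O(1)$ for which the following is typical. Statements (T2)–(T4) hold for every dyadic cube $B$, with $\ell$ its side and $\delta=\delta(\ell)$.*

- **(T1)** *We have $p\le\Lambda$ and $\max_V|w_v|\le\Lambda$. Each cluster meeting $V$ covers a set of size and diameter at most $\Lambda$. Each cell contains at most $\Lambda$ high points.*
- **(T2)** *We have $\big||X^p\cap B|-N_B\big|\le\Lambda\delta N_B$.*
- **(T3)** *For $\delta\le\varepsilon\le1/(2z)$, at most $\Lambda\varepsilon N_B$ vertices $v\in B$ have $M_v\le\varepsilon$.*
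- **(T4)** *For $\Lambda\delta\le\varepsilon\le1/z$, the cube $B$ contains at least $\varepsilon N_B/\Lambda$ one-point clusters $\{x\}$ with $x+S\subset V$ and $Y_x-p\in(\delta,\varepsilon]$. The same holds with $p-Y_x$ in place of $Y_x-p$.*

We may take $\Lambda$ larger than any given constant.

## 3 Algorithm Design

MAC-SD (Algorithm 1) has the four parts below. Put $W=4\Lambda^5$, and let $\ell_0$ be the least power of two with $4W\delta(\ell_0)\le1/z$. Then $\max\{b,\Lambda\}\le\ell_0=\widetilde O(b)$ and $1/\delta(\ell_0)=\widetilde O(1)$. Estimating a reward *to accuracy $a$* means averaging at least $(\sigma L/a)^2$ consecutive samples of it.

**Sweep and Patches.** Each agent tours its cell and estimates every reward to accuracy $\delta(\ell_0)/(2\Lambda)$. Mark $x\in V$ if $\sum_{v\in s(x)}\max\{\hat w_v,0\}>p-1$. The connected components of the marked positions are *patches*. A patch *belongs to* each dyadic cube containing its lexicographically first point.

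An *option* is a subset of a patch. Among subsets covering the same vertices, we retain only the lexicographically first of least size. The loss of an option is its profit deficit relative to the best option of its patch.

**Menu Elimination.** Each patch keeps a *menu* of options, pruned by successive elimination (Even-Dar et al., 2006). Before stage $\ell$, the option with the highest estimated profit becomes the *leader*. Options whose estimated profits trail it by more than $(W+1)\delta(\ell)$ are discarded. A patch is *open* if its menu has at least two options. An open one-point patch is a *switch*. It is *on* or *off* according to whether its leader occupies the point.

**The Spatial Doubling Trick.** In stage $\ell$, the $N_B$ agents that started in a dyadic cube $B$ of side $\ell$ serve the patches belonging to $B$. For each open patch they select at most $\Lambda$ menu options that together cover every vertex covered by its menu. These options are tested in a fixed number $\widetilde O(1)$ of rounds. A round tests at most $\delta(\ell)N_B$ options, from distinct patches, as follows.

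1. Tested patches use their test options, and all others use their leaders.
2. Untested switches are flipped until the resulting target has exactly $N_B$ positions.
3. Agents already at target positions stay. The others have $3d\ell$ steps to reach the vacant ones.
4. Agents sample their footprints cyclically until accuracy $\delta(2\ell)/(2\Lambda)$ is reached and at least $\ell/\delta(\ell)$ steps have passed.

**The Last Stage.** Let $\mathcal F$ be the family of $N$-agent configurations using one menu option per patch. Stage $n$ runs a version of MAC-DT on $\mathcal F$. Let $n_v$ count the samples of $v$ in this stage, and initially set $U_v=\Lambda$. Whenever $n_v$ reaches a power of two, reset $U_v$ to the sample mean plus $\sigma L/\sqrt{n_v}$.

The target maximizes $\sum_{v\in s(X)}U_v$ over $\mathcal F$. Updates are processed one at a time, each followed by the maximizer that changes the fewest patches. Only agents whose targets disappear are reassigned. Agents follow shortest paths and always sample the least-sampled vertex of their footprints.

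> **Algorithm 1: MAC-SD**
>
> 1. Sweep the cells and form the patches, with all options on their menus.
> 2. For $\ell=\ell_0,2\ell_0,\dots,n/2$, prune the menus and run stage $\ell$ in all cubes in parallel.
> 3. Prune the menus for $\ell=n$ and run the last stage.
>
> Execution ends at time $T$. If an instruction is infeasible, the agents concerned stay where they are.

If $\ell_0>n$, then $N=\widetilde O(1)$. Such a team goes directly from a sweep to the last stage, as specified in Appendix D.

**Remark 1.** During stage $\ell$, information travels only a distance $O(\ell)$. No coordinator for the whole grid is needed before the last stage.

## 4 Main Result

Define the length scale
$$\ell_T=\min\{n,\ T^{2/(2+\beta)}\}.$$

**Theorem 1.** *Under Assumption 1 there is a constant $b_0$ such that, for all $n\ge b\ge b_0$ and $T\ge1$,*
$$\inf_{\mathtt{Alg}}R(\mathtt{Alg},T)=\widetilde\Theta\Big(\min\Big\{NT,\ \underbrace{|V|}_{\text{Learning}}+\underbrace{N\ell_T^{1-\beta/2}}_{\text{Travel}}\Big\}\Big).$$
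*Algorithm 1 attains the upper bound. Moreover:*

*(a) If $\beta<2$ and $\ell_T^{1-\beta/2}\ge\Lambda_0b$ for a suitable $\Lambda_0=\widetilde O(1)$, every algorithm has regret $\widetilde\Omega(N\ell_T^{1-\beta/2})$, even if it is given $w$ in advance.*

*(b) If agents could move to any vertex in one step, the optimal regret would be $\widetilde\Theta(\min\{NT,|V|\})$ for every $\beta$.*

**Remark 2.** Take the plane, a squared-exponential kernel and fixed $b$. The guarantee for MAC-DT is then $\widetilde O(\sqrt T+n^3)$ per agent, whereas Theorem 1 gives $\widetilde O(1)$. The MAC-DT guarantee is broader in other respects: it holds with high probability, on arbitrary graphs, and for unequal footprints.

### 4.1 Proof Sketches

We state the main lemmas here and prove them in the appendix.

**Regret Decomposition.** Let $\mathcal L^\star=\min_{|X|=N}\mathcal L(X)$. For $|X|=N$,
$$f^\star-f(X)=\mathcal L(X)-\mathcal L^\star\le\mathcal L(X).\tag{1}$$
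The *clean event* is that Lemma 2 holds and, at every vertex, each run of $k$ consecutive noise values has average at most $\sigma L/\sqrt k$ in absolute value. It is typical. On this event, the regret of a step is at most the regret of the target plus $2K\Lambda$ for each agent away from its target.

**Bound the stages.** Only a fraction $\widetilde O(\delta(\ell))$ of the agents move in a round. They move between nearly tied options, so the loss of the target is quadratic in $\delta(\ell)$.

**Lemma 3.** *On the clean event, every stage $\ell<n$ is feasible and has regret $\widetilde O(N\ell\delta(\ell))$.*

**Lemma 4.** *The expected regret of the last stage, restricted to the clean event, is $\widetilde O(|V|+Nn\delta(n))$.*

**Bound the regret from below.** The profit-maximizing configuration inherits the large-scale fluctuations of the map.

**Lemma 5.** *For every cube $B$ of side $\ell\le n$, we have $\mathbb E\big||X^\infty\cap B|-N_B\big|=\widetilde\Omega(N_B\ell^{-\beta/2})$.*

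Clusters are small, so correcting these fluctuations requires many steps at unprofitable positions. This gives part (a). The remaining term is the cost of finding good positions.

**Lemma 6.** *Every algorithm that is not given $w$ has regret $\widetilde\Omega(\min\{NT,|V|\})$, even with instantaneous moves.*

## 5 Conclusion and Future Works

For sparse teams on grids, the cost of transient behavior is governed by the decay of correlations. Travel is essentially free for $\beta\ge2$, and it is the dominant cost for $\beta<2$ on large grids over long horizons.

The theorem requires a known prior, identical agents and a density below an unspecified constant. We have not optimized the logarithmic factors. Dense teams may have different exponents, because a chain of adjacent agents can shift in a single step. That regime remains open, as do general graphs and safety constraints.

## Appendix

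**Notations:** Write $w(A)=\sum_{v\in A}w_v$. A *piece* of $x$ is a subset of $x+S$, so $Y_x^+$ is the largest value of a piece of $x$. Since $m\ge0$ and $\kappa\ge0$, the value of a piece has mean at most $Km$ and variance at most $\tau^2$. The function $\psi(h)=h\sqrt{\log(e/h)}$ is increasing and concave on $[0,1]$.

The spectral density of a squared-exponential kernel on $\mathbb Z^d$ is a periodized Gaussian, so it is bounded away from zero. Integrating against $\pi$ gives a constant $\nu>0$ and a decomposition
$$w=u+\nu\xi,\tag{2}$$
where $u$ is Gaussian and the $\xi_v$ are independent standard normals, independent of $u$. For a suitable $\nu$, this also holds with $\pi$ restricted to $(0,r]$, for all large $r$.

We assume throughout that $nT$ is large. Bounded values are covered by adjusting constants, using the first paragraph of the proof of Lemma 6 for the lower bound.

## A Proof of Lemma 1 and Lemma 2

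The first proof uses the tree renormalization of Sznitman (2012) and Ráth (2015).

**Lemma 7.** *There are constants $a,z_0>0$ such that, for $z\ge z_0$ and $r\ge4r_0$, a given point lies in a cluster of diameter greater than $r$ with probability at most $\exp(-cz^2r^a)$.*

*Proof.* Fix an integer $\theta\ge20$ with $\theta^\beta\ge4$, and put $r_k=r_0\theta^k$. Let $A_k(x)$ be the event that a path of candidates starts within distance $r_k$ of $x$ and reaches distance greater than $2r_k$.

Suppose $A_k(x)$ holds with $k\ge1$. Stop the path at its first exit, and round its endpoints to $x_1,x_2\in r_{k-1}\mathbb Z^d$. Both events $A_{k-1}(x_i)$ hold, $|x_i-x|\le3r_k$, and $|x_1-x_2|\ge r_k-2r_{k-1}$.

Iterating gives a binary tree with $2^k$ leaves. At each leaf choose a candidate within distance $r_0$, together with a piece of value greater than $p-2$. There are at most $C^{2^k}$ choices in all. The candidates below a level-$j$ node lie within $4r_j$ of it. So two candidates whose last common ancestor has level $j$ are at least $r_j-10r_{j-1}\ge r_j/2$ apart.

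For a fixed choice, the sum of the values of the pieces therefore has variance at most
$$C2^k\Big(1+\sum_{j\ge1}2^j\theta^{-j\beta}\Big)\le C2^k.$$
This sum must exceed its mean by at least $2^k(z\tau-2)$. For large $z$, a union bound gives $\mathbb P(A_k(x))\le\exp(-cz^22^k)$. If the cluster of $x$ has diameter greater than $4r_k$, then $A_k(x)$ holds. Take $a=\log2/\log\theta$. ∎

*Proof of Lemma 1.* For $z\ge z_0$, clusters are finite by Lemma 7. Put $\varrho(z)=\mathbb P(0\in X^\infty)$. Points of $X^\infty$ have $Y^+_x\ge p$, so $\varrho(z)\le2^K\bar\Phi(z)$. If $Y_0>p$, some point of $X^\infty$ lies within $r_0$ of the origin, since otherwise adding the origin would raise profit. Hence $\bar\Phi(z)\le(2r_0+1)^d\varrho(z)$.

At a fixed price, subsets of a cluster with different sizes almost surely have different profits. The maximizer in the cluster of the origin is thus almost surely unchanged by a small enough change of price. So $\varrho$ is continuous, and the intermediate value theorem applies for all small $\rho$. ∎

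Part (i) below adapts the isolation argument of Mulmuley, Vazirani and Vazirani (1987).

**Lemma 8.**

*(i) For $\varepsilon\le1/z$, we have $\mathbb P(M_v\le\varepsilon)\le Cz\rho\varepsilon$.*

*(ii) For an interval $I\subset[p-1/z,p+1/z]$, we have $\mathbb P(\{x\}\text{ is a cluster and }Y_x\in I)\ge c\rho|I|$.*

*(iii) A given point lies in a cluster with at least two points with probability at most $\rho^{1+c}$.*

*Proof.* (i) Condition on $u$ and on all $\xi_y$ with $y\ne v$. Then $w_v$ is Gaussian with variance $\nu^2$, and $M_v$ is the distance from $w_v$ to a fixed number. If $M_v\le\varepsilon$, some configuration covering $v$ has loss at most $\varepsilon$, so all its points are high.

Let $E$ be the event that a high point covers $v$. Conditionally, $E$ is an upper half-line in $w_v$, or the whole line. If its conditional probability is $h$, the density of $w_v$ on $E$ is at most $C\psi(h)$. Since $\mathbb P(E)\le C\rho$, Jensen's inequality gives $\mathbb P(M_v\le\varepsilon)\le C\varepsilon\psi(C\rho)\le Cz\rho\varepsilon$.

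(ii) The density of $Y_x$ on $I$ is at least $c\rho$. A piece $A$ of another point differs from $x+S$. By (2), $\operatorname{Var}(w(A)-Y_x)\ge\nu^2$, so
$$0\le\operatorname{Cov}(w(A),Y_x)\le\tau^2-\nu^2/2.$$
Given any value of $Y_x$ in $I$, the conditional mean of $w(A)$ is therefore at most $p-2-cz$. For large $z$, with conditional probability at least $1/2$ no other point within $r_0$ of $x$ is a candidate.

(iii) Two joined candidates have pieces $A,A'$ with values above $p-2$. The average of these values has variance at most $\tau^2-\nu^2/4$. For $A\ne A'$ this follows from (2) and the parallelogram identity. For $A=A'$ it holds because $A$ is then a proper subset of a translate of $S$. The Gaussian tail bound and $\bar\Phi(z)\asymp\rho$ finish the proof. ∎

**Lemma 9.** *Typically each cell contains $\widetilde O(1)$ high points. Further, let $Z_x\in\{0,1\}$ depend only on $w$ within distance $r=\widetilde O(1)$ of $x$, and vanish unless a high point lies within $r_0$ of $x$. For a dyadic cube $B$ of side $\ell$, typically*
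$$\Big|\sum_{x\in B}(Z_x-\mathbb EZ_x)\Big|=\widetilde O(N_B\delta(\ell)).$$

*Proof.* Let $q=\lceil L^2\rceil$ and $k=\lceil L^4\rceil$, and write $\|\cdot\|_q$ for the $q$-th moment norm. Extend the partition into cells to $\mathbb Z^d$.

Choose $r'=\widetilde O(1)$ with $kz^2(r')^{-\beta}$ sufficiently small. For $k$ points more than $r'$ apart, the sum of the values of one piece of each has variance at most $k\tau^2(1+z^{-2})$. It reaches $k(p-1/z)$ with probability at most $(Ce^{-z^2/2})^k\le(Cz\rho)^k$.

A cell with more than $k(2r'+1)^d$ high points contains $k$ high points that are this far apart. This has probability at most
$$\frac{(2^Kb^d)^k(Cz\rho)^k}{k!}\le e^{-k}.$$
The first claim follows. The number of high points in a cell is at most $n^d$, so its $q$-norm is also $\widetilde O(1)$.

Put $\bar Z_x=\mathbb E[Z_x\mid u]$ and $F=\sum_{x\in B}\bar Z_x$. By Jensen's inequality, the sum of $\bar Z_x$ over a cell has $q$-norm $\widetilde O(1)$. So typically $F=\widetilde O(N_B)$. Given $u$, the $Z_x$ in each residue class modulo $2r+1$ are independent. Bernstein's inequality in each class shows that typically
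$$\Big|\sum_{x\in B}Z_x-F\Big|=\widetilde O(\sqrt{N_B}).$$

To control $F$, we use the following inequality (Pisier, 1986). For a smooth function $F$ of a Gaussian vector with covariance $\Sigma$, and $q\ge2$,
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\big\|\langle\nabla F,\Sigma\nabla F\rangle^{1/2}\big\|_q .$$
The derivative of $\bar Z_x$ in $u_y$ vanishes if $|x-y|>r$. Otherwise,
$$|\partial_y\bar Z_x|=\nu^{-1}\big|\mathbb E[Z_x\xi_y\mid u]\big|\le\nu^{-1}\big(L\bar Z_x+e^{-L^2/2}\big).$$
Hence $\sum_{y\in Q}|\partial_yF|$ has $q$-norm $\widetilde O(1)$ for each cell $Q$, and it vanishes unless $Q$ is within $r$ of $B$. Summing over pairs of such cells,
$$\|\langle\nabla F,\Sigma\nabla F\rangle\|_{q/2}\le\widetilde O(1)\sum_{Q,Q'}(1+\operatorname{dist}(Q,Q'))^{-\beta}=\widetilde O(N_B+N_B^2\ell^{-\beta}).$$
By Markov's inequality, typically $|F-\mathbb EF|=\widetilde O(\sqrt{N_B}+N_B\ell^{-\beta/2})$. Finally, $\sqrt{N_B}=N_B(b/\ell)^{d/2}=O(N_B\delta(\ell))$. This last step is the source of the dependence on $b$ when $d=1$. ∎

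*Proof of Lemma 2.* Statement (T1) follows from Gaussian tails and Lemmas 7 and 9. It implies that only $\widetilde O(N_Bb/\ell)$ high points of $V$ lie within distance $\widetilde O(1)$ of the boundary of $B$.

Consider the indicators of $x\in X^\infty$, of $M_x\le\varepsilon$, and of the event in Lemma 8(ii). Each is determined by the clusters that come within $r_0$ of $x$ and the rewards they cover. For the second, this uses that a configuration of loss below $2$ consists of distinct candidates.

Set each indicator to zero if one of these clusters has diameter greater than $L^{2/a}$. By Lemma 7, this typically changes nothing on $V$ and alters the means negligibly. The modified indicators satisfy the hypotheses of Lemma 9, and Lemmas 1 and 8 control their means.

The sets $X^p$ and $X^\infty$ agree except within distance $\widetilde O(1)$ of the boundary of $V$. The boundary count above absorbs this difference, and also the condition $x+S\subset V$. This proves (T2), and proves (T3) and (T4) when $\varepsilon$ is a power of two. Monotonicity gives the other values after enlarging $\Lambda$. ∎

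## B Proof of Lemma 3 and Lemma 4

Work on the clean event. The sweep estimates each footprint sum within $1/2$. So marked positions are candidates, and deleting an agent at an unmarked position raises profit by at least $1/2$.

It follows that each patch lies in a cluster and that $X^p$ uses a zero-loss option in each patch. Different patches cover disjoint sets, so the loss of a configuration made of options is the sum of their losses.

*Proof of Lemma 3.* Write $\delta=\delta(\ell)$. We prove by induction that at the start of each stage $\ell\le n$,
$$\text{each menu contains all options of loss}\le W\delta\text{ and none of loss}>2W\delta,\text{ and its leader has loss}\le\delta.\tag{3}$$
The sweep, or the preceding stage, estimates the profit of every menu option of an open patch within $\delta/2$. Thus pruning gives (3). A menu with one option already satisfies (3). It remains to show that stage $\ell$ can be carried out.

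Fix a cube $B$. Suppose a patch belonging to $B$ has two options of loss at most $\varepsilon$. They disagree on covering some vertex $v$, so $M_v\le\varepsilon$. This vertex lies in $B$ or a neighboring cube. By (T3), for $\delta\le\varepsilon\le2W\delta$ the number of such patches is at most
$$3^d\Lambda\varepsilon N_B.\tag{4}$$
In particular, $B$ has $\widetilde O(\delta N_B)$ open patches. Since $\delta N_B\ge1$, all tests fit into $\widetilde O(1)$ rounds.

The total size of the leaders belonging to $B$ differs from $N_B$ for three reasons.

- The imbalance in (T2) contributes at most $\Lambda\delta N_B$.
- Points of $X^p$ in patches crossing the boundary of $B$ contribute at most $C\Lambda^2N_Bb/\ell$, by (T1).
- Leaders that differ from $X^p$ contribute at most $3^d\Lambda^2\delta N_B$, by (4) with $\varepsilon=\delta$.

The tests of a round change the size by at most $\Lambda\delta N_B$ more. Altogether the discrepancy is at most $2\Lambda^3\delta N_B$.

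Apply (T4) with $\varepsilon=W\delta/\Lambda$. By (3), the resulting clusters are switches whose leaders agree with $X^p$. Call them *cheap*: flipping one has loss at most $W\delta/\Lambda$. At least $4\Lambda^3\delta N_B$ cheap switches are on, and at least that many are off. At most $\delta N_B$ are being tested, so the round can be balanced. This completes the induction.

Each target differs from $X^p$ only in open patches. Its loss is therefore $\widetilde O(N\delta^2)$, and only $\widetilde O(N\delta)$ agents move between consecutive targets. The latter bound also holds in the very first round, since $1/\delta(\ell_0)=\widetilde O(1)$. As $\delta\ge1/\ell$, a round lasts $\widetilde O(\ell/\delta)$ steps. By (1), its regret is
$$\widetilde O\big(N\delta\cdot\ell+N\delta^2\cdot\ell/\delta\big)=\widetilde O(N\ell\delta).\qquad∎$$

Flipping cheap switches in $X^p$ also shows that, whenever $\ell_0\le n$ and Lemma 2 holds,
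$$\mathcal L^\star\le WN\delta(n)^2.\tag{5}$$

*Proof of Lemma 4.* Let $\delta=\delta(n)$.

*The family $\mathcal F$ contains an optimum.* Define a *plan* to be one option per patch together with some idle agents, using $N$ agents in total. Its cost is the sum of the option losses plus $1/2$ per idle agent. Any $N$-agent configuration $X$ yields a plan of cost at most $\mathcal L(X)$. To obtain it, make the unmarked agents idle, replace the agents in each patch by the option covering the same vertices, and make any surplus idle.

The *items* of a plan are its idle agents and the patches where it differs from $X^p$. Each item has a size change in $[-\Lambda,\Lambda]$, equal to $+1$ for an idle agent. By (T2), the total change has absolute value at most $\Lambda\delta N$. Choose a plan of least cost and, subject to that, with the fewest items. No nonempty set of its items has total change zero, since reverting that set would contradict this choice.

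Suppose an item has cost greater than $W\delta$ and change $k>0$. If the plan left $k$ cheap off switches unflipped, we could revert the item and flip them at lower cost. So more than $4\Lambda^3\delta N-\Lambda\ge\Lambda\delta N+\Lambda$ cheap switches are items with change $+1$. Some item must then have change $-k'<0$. Together with $k'$ of these switches it has total change zero, a contradiction. The case $k<0$ is symmetric.

Thus every item costs at most $W\delta<1/2$. The plan has no idle agents and, by (3), uses only menu options. It is an optimal configuration $X^\star\in\mathcal F$.

*Travel.* Given two members of $\mathcal F$, Lemma 10 splits the patches where they differ into blocks of at most $2\Lambda+1$ patches, each with total size change zero. Exchanging one block preserves membership in $\mathcal F$.

Apply this to the targets before and after an update of $U_v$. On a block whose patches cannot cover $v$, the optimality of both targets forces their $U$-values to agree. Reverting that block would change fewer patches. So there is at most one block, and $\widetilde O(1)$ agents are reassigned.

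Only the $\widetilde O(N\delta)$ vertices covered by open patches can cause a change, and each is updated $O(L)$ times. The initial target also reassigns $\widetilde O(N\delta)$ agents. Each reassignment causes at most $dn$ steps of travel. In total, agents spend $\widetilde O(Nn\delta)$ steps away from their targets.

*Regret of the target.* We use an exchange argument, as for matroid bandits (Kveton et al., 2014). Decompose the current target $X$ against $X^\star$ into blocks $G$. Then $f^\star-f(X)=\sum_G\Delta_G$, where $\Delta_G\ge0$ is the regret of substituting block $G$ into $X^\star$.

Let $A_G$ be the set of vertices that block $G$ covers in $X$ but not in $X^\star$. We have $0\le U_v-w_v\le\widetilde O(1)/\sqrt{n_v+1}$. Since $X$ maximizes the $U$-value,
$$\Delta_G\le\sum_{v\in A_G}(U_v-w_v).$$
Define, with maxima over all $N$-agent configurations,
$$\Delta_v=\max_{X':\,v\notin s(X')}f(X')-\max_{X':\,v\in s(X')}f(X').$$
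If $\Delta_G>0$, some $v\in A_G$ satisfies
$$0\le\Delta_v\le\Delta_G\le\Lambda_2/\sqrt{n_v+1},\qquad\Lambda_2=\widetilde O(1).$$

If an agent assigned to $G$ is traveling, charge $\Delta_G$ to that agent. These charges total $\widetilde O(Nn\delta)$. Otherwise charge $\Delta_G$ to $v$. In that case an agent covers $v$, and it samples a vertex within $r_0$ of $v$ whose count is at most $n_v$. So $v$ is charged at most $C2^j$ times while $2^j\le n_v+1<2^{j+1}$. Its total charge is at most
$$\sum_{0\le j\le CL}C\Lambda_22^{j/2}\,\mathbf 1\{0\le\Delta_v\le\Lambda_22^{-j/2}\}.$$
The quantity $\Delta_v+w_v$ is a function of the other rewards. By (2), $\mathbb P(0\le\Delta_v\le h)\le h/\nu$. The expected charge is thus $\widetilde O(1)$ per vertex. ∎

## C Proof of Lemma 5 and Lemma 6

*Proof of Lemma 5.* Put
$$G=\sum_{y\in B}(w_y-m),\qquad h(x)=\operatorname{Cov}(w_x,G),\qquad h_\star=\sum_{x\in\{0,\dots,\ell-1\}^d}\kappa(x)\ge c\ell^{d-\beta}.$$
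We have $0\le h\le2^dh_\star$ everywhere and $h\ge h_\star$ on $B$. For a squared-exponential kernel this follows coordinate by coordinate from monotonicity, and mixing preserves it. In particular, $\operatorname{Var}G\le2^d|B|h_\star$.

For $x\in B$, Gaussian integration by parts gives
$$\operatorname{Cov}(\mathbf 1\{Y_x>p\},G)=\frac{e^{-z^2/2}}{\tau\sqrt{2\pi}}\sum_{v\in x+S}h(v)\ge c\rho h_\star .$$

We next bound the effect of overlapping footprints. The difference $\mathbf 1\{x\in X^\infty\}-\mathbf 1\{Y_x>p\}$ vanishes almost surely unless $x$ lies in a cluster with at least two points. Write it as $\sum_{r\ge1}J_r$, where $J_r$ is its restriction to the event that this cluster has diameter $r$. Let $q_r$ be the probability of that event.

The variable $J_r$ depends only on $w$ in the ball $A$ of radius $r+2r_0$ around $x$. By (2), the covariance matrix of $w$ on $A$ is at least $\nu^2I$. Hence $\mathbb E[G\mid w_A]$ is a centered Gaussian with variance at most $\nu^{-2}\sum_{v\in A}h(v)^2$. Therefore
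$$|\operatorname{Cov}(J_r,G)|\le Cr^{d/2}h_\star\,\psi(q_r).$$
Lemma 8(iii) gives $q_r\le\rho^{1+c}$. Lemma 7 gives $q_r\le\rho^2e^{-r^a}$ once $r$ exceeds a constant. The sum over $r$ is thus at most $C\rho^{1+c/2}h_\star$, which is less than half the main term when $b_0$ is large.

Summing over $x$, the variable $Z=|X^\infty\cap B|-N_B$ satisfies $\mathbb E[ZG]\ge cN_Bh_\star$. Typically $|G|\le L\sqrt{\operatorname{Var}G}$, so
$$\mathbb E|Z|\ge\frac{cN_B}{L}\sqrt{h_\star/|B|}\ge\frac{cN_B\ell^{-\beta/2}}{L}.\qquad∎$$

*Proof of Lemma 6.* We have $\mathbb Ef(X_1)\le NKm$. Choosing the better of two disjoint footprints inside each cell gives $\mathbb Ef^\star\ge N(Km+c)$. So the first step has regret at least $cN$. This suffices when $1/\rho=\widetilde O(1)$.

Otherwise, use the price $p'$ of Lemma 11, and let "high" refer to that price. Let $H_t$ count the distinct high points occupied at time $t$. Typically
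$$f^\star-f(X_t)\ge N/z'-K\Lambda H_t.\tag{6}$$

We show that distant samples reveal little about whether $x$ is high. Split $w$ into independent fields with length scales $\lambda\le r$ and $\lambda>r$. Note that $\pi((r,\infty))\le Cr^{-\beta}$. Let $V_x=\{v\in V:|v-x|>rL+r_0\}$. Revealing the second field everywhere and the first on $V_x$ can only increase the variance of a conditional mean. For a piece $A$ of $x$, this gives
$$\operatorname{Var}\mathbb E[w(A)\mid w_{V_x}]\le Cr^{-\beta}+C\nu^{-2}|V|e^{-2L^2}.$$
Choose $r=\widetilde O(1)$ so that the right side is at most $(z'L)^{-2}$. Typically all these conditional means are then at most $Km+1/z'$. In that case $\mathbb P(x\text{ is high}\mid w_{V_x})\le C\bar\Phi(z')=\widetilde O(\rho)$.

Let $E_x$ be the event that an agent comes within $rL+2r_0$ of $x$ by time $t$. Until this happens, all samples come from $V_x$. So $E_x$ is determined by $w_{V_x}$, the noise and the algorithm's randomness. At most $\widetilde O(Nt)$ of the events $E_x$ occur. Thus
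$$\mathbb EH_t\le\sum_x\mathbb P(E_x,\ x\text{ is high})=\widetilde O(\rho Nt).$$
By (6), each of the first $\widetilde\Omega(1/\rho)$ steps has expected regret at least $N/(2z')$. ∎

## D Proof of Theorem 1

**Upper bound.** The bound $\widetilde O(NT)$ follows from (T1).

Suppose first that $\ell_0\le n$. The sweep lasts $\widetilde O(b^d)$ steps and costs $\widetilde O(|V|)$. By Lemmas 3 and 4, each stage that begins costs $\widetilde O(|V|+N\ell\delta(\ell))$, and there are $O(L)$ stages. Recall that $\ell\delta(\ell)=\ell^{1-\beta/2}+b$.

If $\ell=\ell_0$ or $\ell^{1-\beta/2}\le b$, the cost is $\widetilde O(|V|)$, because $Nb\le|V|$. Otherwise $\beta<2$ and $\delta(\ell)\le2\ell^{-\beta/2}$. The preceding stage lasted at least $c\ell/\delta(\ell)\ge c\ell^{1+\beta/2}$ steps, so $\ell\le C\ell_T$. The cost is then $\widetilde O(|V|+N\ell_T^{1-\beta/2})$.

Now suppose $\ell_0>n$, so $N=\widetilde O(1)$. Let $\Lambda_1$ be as in Lemma 11.

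- If $b<\Lambda_1b_0$, then $|V|=\widetilde O(1)$. Mark every position.
- Otherwise, sweep to accuracy $1/(2Kz')$, and mark $x$ if $\sum_{v\in s(x)}\max\{\hat w_v,0\}>p'-1/(2z')$. By Lemma 11, all optimal positions are marked. Marked positions are high for $p'$, so there are $\widetilde O(1)$ of them by (T1).

In either case, run the last stage with a single patch whose menu consists of all $N$-point multisets of marked positions. The travel and charging arguments of Lemma 4 apply with one block. They give regret $\widetilde O(n+|V|)$.

**Part (a).** Let $\Lambda_3=\widetilde O(1)$ be large, to be fixed last. Let $\ell$ be the largest power of two not exceeding $\ell_T/\Lambda_3$. We choose $\Lambda_0$ so that the hypothesis of (a) ensures $\ell^{1-\beta/2}\ge\Lambda_3b$. Put
$$\eta=\ell^{-\beta/2},\qquad H=\lfloor\ell/\eta\rfloor\le T,\qquad\mathcal S=\sum_{t\le H}\mathcal L(X_t).$$
Since $n\ge\Lambda_3\ell$, we have $\delta(n)\le2\eta\Lambda_3^{-\beta/2}$. For large $\Lambda_3$ this implies $\ell_0\le n$, and (5) gives
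$$\mathbb E\mathcal L^\star\le5WN\eta^2\Lambda_3^{-\beta}.\tag{7}$$

Measure the imbalance of a configuration by
$$\mathcal D(X)=\ell^{-d}\sum_B\big||X\cap B|-N_B\big|.$$
Here $B$ ranges over all cubes of side $\ell$, dyadic or not, at distance at least $n/4$ from the complement of $V$. Adding or deleting an agent changes $\mathcal D$ by at most $1$. Moving an agent one step changes it by at most $2/\ell$. The configuration with an agent at the first corner of every cell has $\mathcal D=0$, so $\mathcal D(X_1)\le2dbN/\ell$. Typically $X^p=X^\infty$ in all these cubes, so Lemma 5 gives
$$\mathbb E\mathcal D(X^p)=\widetilde\Omega(N\eta).\tag{8}$$

Assume (T1). While an agent stays at candidates, it stays in one cluster. If it spends $k$ of the first $H$ steps at noncandidates, its graph distance from its start is therefore at most $(k+1)(d\Lambda+2)$ throughout. Each such step contributes at least $2$ to $\mathcal S$. Hence, for $t\le H$,
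$$\mathcal D(X_t)\le C\Lambda(\mathcal S+bN)/\ell.\tag{9}$$

Next fix $\varepsilon\le1/z$ and transform $X_t$ into $X^p$.

1. Delete duplicates and noncandidates. There are at most $\mathcal L(X_t)/2$ of them, and deleting them does not increase the loss.
2. In clusters where the two configurations have equal sizes, move the agents within the cluster. This changes $\mathcal D$ by at most $2d\Lambda N/\ell$ in total.
3. In each remaining cluster, add or delete at most $\Lambda$ agents.

A cluster in the third step either has loss greater than $\varepsilon$ or covers a vertex with $M_v\le\varepsilon$. Indeed, covering the same vertices with a different number of agents has loss at least $p$. Thus
$$\mathcal D(X^p)\le\mathcal D(X_t)+C\Lambda\Big(\frac N\ell+\frac{\mathcal L(X_t)}\varepsilon+\#\{v:M_v\le\varepsilon\}\Big).\tag{10}$$

Average (10) over $t\le H$, take expectations, and use (8), (9) and Lemma 8(i). For some $\Lambda_4=\widetilde O(1)$, with $\Lambda_4\ge z$ and independent of $\Lambda_3$,
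$$N\eta\le\Lambda_4\Big(N\varepsilon+\frac{\mathbb E\mathcal S}{H\varepsilon}+\frac{\mathbb E\mathcal S+bN}{\ell}\Big).$$
Take $\varepsilon=\eta/(4\Lambda_4)$ and $\Lambda_3\ge4\Lambda_4$. Since $b/\ell\le\eta/\Lambda_3$ and $H\ge\ell/(2\eta)$, we obtain $\mathbb E\mathcal S\ge N\ell\eta/(18\Lambda_4^2)$. The regret of every step is nonnegative, so (1) and (7) give
$$R(\mathtt{Alg},T)\ge\mathbb E\mathcal S-H\,\mathbb E\mathcal L^\star\ge N\ell\eta\Big(\frac1{18\Lambda_4^2}-5W\Lambda_3^{-\beta}\Big).$$
For large $\Lambda_3$ this is $\widetilde\Omega(N\ell_T^{1-\beta/2})$. The argument allowed the trajectory to depend on $w$ arbitrarily, which proves (a).

**Lower bound.** If the hypotheses of (a) hold, combine (a) with Lemma 6. Otherwise $N\ell_T^{1-\beta/2}=\widetilde O(|V|)$, and Lemma 6 suffices.

**Part (b).** With instantaneous moves, drop the travel time and the minimum duration $\ell/\delta(\ell)$ from each round. A stage then lasts $\widetilde O(\delta^{-2})$ steps with loss $\widetilde O(N\delta^2)$ per step. The sweep and the last stage cost $\widetilde O(|V|)$. Lemma 6 gives the matching lower bound. ∎

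## E Auxiliaries

The first lemma is the one-dimensional Steinitz argument; see Eisenbrand and Weismantel (2020).

**Lemma 10.** *Integers in $[-\Lambda,\Lambda]$ with sum zero can be partitioned into zero-sum blocks of at most $2\Lambda+1$ terms.*

*Proof.* Order the terms so that each nonzero partial sum is followed by a term of opposite sign. All partial sums then lie in $[-\Lambda,\Lambda]$. If there are more than $2\Lambda+1$ terms, two of the first $2\Lambda+2$ partial sums coincide. Remove the terms between them and repeat. ∎

**Lemma 11.** *There is a power of two $\Lambda_1=\widetilde O(1)$ with the following property. Suppose $b\ge\Lambda_1b_0$, and let $p'=Km+z'\tau$ be the price for spacing $b/\Lambda_1$. Then $\bar\Phi(z')=\widetilde O(\rho)$. Typically $f^\star>Np'$, and every position $x$ in an optimal configuration has $\sum_{v\in s(x)}\max\{w_v,0\}>p'$.*

*Proof.* For $d=1$ take $\Lambda_1>b$, so there is nothing to prove. Let $d\ge2$. The first claim is Lemma 1.

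For the new spacing, $\delta(n)\le\Lambda_1^{-\beta/2}+\Lambda_1^{-1}$. If $\Lambda_1$ is large enough, (T4) applies to $V$ with $\varepsilon=1/z'$. It gives at least $\Lambda_1^dN/(z'\Lambda)>KN$ disjoint footprints of value above $p'$. Hence $f^\star>Np'$. Any $N-1$ agents leave one of these footprints untouched. So every agent in an optimal configuration has marginal contribution greater than $p'$. ∎
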